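# An Exchange Law Between Parking and Power for Dynamically Priced Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A charging facility needs spare parking spots and spare power to absorb random demand. Prices that respond to congestion can substitute one for the other by inducing some users to charge slowly. We determine the best possible rate of this substitution in the model of Santoyo, Nilsson, and Coogan. Users arrive as a Poisson process of rate $\lambda$, their demands $x$ are bounded and have a bounded density, their stays are bounded, and each charges at a constant rate chosen on arrival. Let the facility have $a$ spare spots and $b$ units of spare power, where $b\ll a\ll\lambda$ and $ab\gg\lambda\ln\lambda$. As $\lambda\to\infty$, the smallest long-run probability of reaching either limit, over all pricing policies, is
$$
\exp\Big(-(1+o(1))\,\frac{x_{\max}}{\mathbb E[x^2]}\,\frac{ab}{\lambda}\Big).
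$$
This holds for deadline pricing. When users come only to charge, it also holds for any two or more service levels with demand-dependent prices. The exponent is attained by randomized prices computed from the power meter alone, and knowing all future users does not improve it. For users who come only to charge, we also show that service levels priced per kWh give a strictly smaller exponent, and that selling delayed starts doubles the exponent and matches clairvoyant control of every charger.

## 1 Introduction

An electric vehicle (EV) charging facility is limited by its number of spots and by its grid connection. The two limits compete. Fast charging frees spots but passes every surge of arrivals on to the grid, while slow charging smooths the load but fills the lot. An operator who must size both resources needs to know how much power an additional spot can save.

Santoyo, Nilsson, and Coogan [1], building on [2], model a facility at which impatient users select a charging rate or a deadline from a posted tariff. For a given tariff, they bound the probability of exceeding each limit, and they show by example that improving one bound can worsen the other. Errors in the user model are studied in [3], and capacity planning with several customer classes in [4]. These works do not identify which pairs of limits the best prices can support.

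The closest results on optimal operation concern other objectives or other instruments. Nakahira, Ferragut, and Wierman [5] find the distributed scheduler that minimizes the variance of power. They also bound the performance of centralized schedulers through a trade-off between the variances of power and of unfinished demand. Their schedulers may change the rate of a connected vehicle, and parking is not a constraint. In [6], dynamic prices for a single reusable resource improve on the square-root loss of static prices by controlling admission. In our setting every user is served in full, and prices cannot alter a contract once it is sold.

In this paper, we find the optimal trade-off for a large facility whose parking reserve is of larger order than its power reserve but small relative to the facility. Under the assumptions of Section 2, the reserves needed for an overload probability $\varepsilon$ satisfy
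$$
(\text{spare spots})\times(\text{spare power})\;\sim\;\lambda\,\frac{\mathbb E[x^2]}{x_{\max}}\,\ln\frac1\varepsilon .
$$
The constant does not depend on the charging rates, the longest deadline, or the distributions of impatience and desired stay. By contrast, any fixed tariff needs spare power of order at least $\sqrt{\lambda\ln(1/\varepsilon)}$, however many spots are built.

A product of buffer size and spare capacity is classical for the single-server queue [7]. Treating flexible loads as a battery and inverting their aggregate response with a filter is also a known idea; see Mathias, Bušić, and Meyn [8], who use a minimum-phase property. Two obstacles arise here. First, a discount lowers power now and raises it later, and this response need not have a stable inverse. We show that finitely many discounts always have one jointly, using a Bézout identity of the kind familiar from [9]. Second, a discount can only slow a vehicle down, so the control is one-sided. We show that the resulting tracking error does not affect the exponent.

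Section 2 formulates the model and the problem. Section 3 states and proves the main theorem, Section 4 evaluates it for the demands used in [1], and Section 5 concludes. The Appendix proves three supporting propositions.

### 1.1 Notation

We write $[y]_+=\max(y,0)$ and $[y]_0^c=\min([y]_+,c)$. Functions of time vanish for negative arguments, $*$ denotes convolution, and $\partial$ is the distributional derivative. For an interval $I=(s,t]$, we let $|I|=t-s$ and $\Delta_IY=Y(t)-Y(s)$. The convolution algebra $\mathcal A$ consists of the real measures $w\delta_0+\phi(t)\,dt$ with $\phi\in L^1[0,\infty)$.

## 2 Charging Facility Model

The facility is empty at time $0$. User $j$ arrives at time $t_j$ with demand $x_j$, impatience factor $\alpha_j$, and desired stay $\xi_j$.

**Assumption 1 (Users).** Arrivals form a Poisson process of rate $\lambda$ with i.i.d. marks $(x,\alpha,\xi)$. The three components are independent, nonnegative, and bounded. The demand is bounded away from zero and has a bounded density, and $x_{\max}$ is its essential supremum. The law of $\alpha$ has no atoms. The law of $\xi$ has a bounded density apart from a possible atom at zero, and $\xi\equiv0$ is allowed.

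We put $\mu=\mathbb E[x]$ and $\mu_2=\mathbb E[x^2]$.

### 2.1 Deadlines and Service Levels

A user selects a stay $u$, charges at the constant rate $x/u$, and then leaves. The shortest admissible stay is
$$
\tau=\max\{\xi,\;x/R^{\max}\},
$$
and $\tau_{\max}$ denotes its essential supremum. We consider two models from [1].

- In the *prescribed deadline* (PD) model, $u$ may be any number in $[\tau,U]$, where $U>\tau_{\max}$ is a fixed constant.
- In the *defined service level* (DSL) model, we take $\xi\equiv0$, which is the free parking case of [1]. There are $L\ge2$ rates $0<R^1<\dots<R^L=R^{\max}$, and $u=x/R^\ell$ for some $\ell$. Here $U=x_{\max}/R^1$.

A *tariff* assigns a price $P(x,u)$ to each option. Equal prices are allowed. A DSL tariff is *linear* if level $\ell$ costs $xV^\ell$, as in [1].

**Assumption 2 (Rational Choice).** Each user selects an admissible option that minimizes $P(x,u)+\alpha(u-\xi)$ under the tariff shown on arrival.

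A *pricing policy* chooses the tariff shown at time $t$ from the history before $t$ and from independent randomness drawn for each arrival. It may depend on $\lambda$, the resource limits, and the law of the marks. Under the *flat* tariff, the price does not depend on $u$, so almost every user selects $\tau$. The subscript $\circ$ refers to this tariff.

When $\xi\equiv0$, we also consider two stronger instruments. A *delayed start* is an additional option in a tariff, under which the vehicle waits for a stated time and then charges at rate $R^{\max}$. Under *direct control*, the operator varies each vehicle's rate freely in $[0,R^{\max}]$. In both cases a vehicle occupies a spot until it is full, and its stay is at most $U$.

### 2.2 Resource Limits

Let $\eta(t)$ be the number of users present and $Q(t)$ their total charging rate. The long-run mean of $\eta$ is at least $\lambda\mathbb E[\tau]$, and that of $Q$ is $\lambda\mu$. We therefore write the limits as
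$$
\mathcal M=\lambda\mathbb E[\tau]+a,\qquad \mathcal R=\lambda\mu+b .
$$
As in [1], no user is turned away. The *risk* of a policy is
$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\big(\eta(t)\ge\mathcal M\ \text{ or }\ Q(t)\ge\mathcal R\big)\,dt .
$$

**Problem Statement.** Determine the infimum $\varepsilon^*$ of the risk over all pricing policies.

**Assumption 3 (Large Facility).** The law of the marks, the charging rates, and $U$ are fixed. With $N=ab/\lambda$, the positive reserves satisfy, as $\lambda\to\infty$,
$$
b/a\to0,\qquad a/\lambda\to0,\qquad N/\ln\lambda\to\infty .
$$

For instance, $a=\lambda^p$ and $b=\lambda^q$ qualify when $q<p<1$ and $p+q>1$. Assumption 3 implies
$$
\ln\lambda\ll N\ll b\ll\sqrt{ab}\ll a\ll\lambda. \tag{1}
$$

We call an event *negligible* if, for every constant $c$, its probability is at most $e^{-cN}$ for large $\lambda$, uniformly in the time and policy under discussion. A union of $\lambda^{O(1)}$ uniformly negligible events is negligible. We write $X=o_*(y)$ if $\{|X|>\nu y\}$ is negligible for every fixed $\nu>0$.

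Put $\|X\|=(\mathbb E|X|^N)^{1/N}$. By Markov's inequality, $\|X\|=o(y)$ implies $X=o_*(y)$. The norm of a maximum of $\lambda^{O(1)}$ variables is at most a constant times their largest norm, because $\lambda^{1/N}\to1$.

## 3 Main Results

We first describe how the facility responds to discounts. We then construct a pricing policy and prove that its exponent is optimal.

The constant has a simple explanation. Lengthening a stay by one hour uses one spot-hour and increases the time integral of undelivered energy by $x/2$. A spot reserved for the largest demands therefore stores $\beta=x_{\max}/2$ units of energy on average. A queue with buffer $\beta a$ and spare capacity $b$ overflows with probability about $\exp(-2\beta ab/(\lambda\mu_2))$. In Sections 3.1 and 3.2, we take $\beta=x_{\max}/2$, or $\beta=x_{\max}$ if delayed starts are available.

### 3.1 Response to Discounts

An *offer* is the flat tariff with a rebate larger than $\alpha_{\max}U$ on one option, for users whose demand lies in an interval $\mathcal X$. These users take that option, and all others select $\tau$. The rebated option is one of the following:

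- in the PD model, a deadline drawn uniformly from an interval $\mathcal U\subset(\tau_{\max},U)$;
- in the DSL model, the slowest level;
- if available, a start delayed by $U-\tau_{\max}$.

Let $p^{(i)}(s)$ be the power drawn $s$ time units after arrival by a user who is shown offer $i$, taken right-continuous. Let $u^{(i)}$ be that user's stay. Define
$$
g_i(s)=\mathbb E\big[p_\circ(s)-p^{(i)}(s)\big],\qquad G_i(s)=\int_0^sg_i,\qquad \kappa_i(s)=\mathbb P\big(\tau\le s<u^{(i)}\big).
$$
These are the mean power saved, energy deferred, and parking added. All three vanish outside $[0,U]$.

**Proposition 1.** *Let Assumptions 1 and 2 hold and fix $\delta\in(0,1)$. There are offers $0,1,\dots,k$ and measures $K_1,\dots,K_k\in\mathcal A$, none depending on $\lambda$, with the following properties.*

1. *$\Gamma:=\int G_0\ge(1-\delta)\beta\,\mathbb E[u^{(0)}-\tau]>0$.*
2. *For $i\ge1$, $g_i$ is Lipschitz on $[0,\infty)$ and $g_i(0)>0$.*
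3. *With $\bar G(s)=G_0(s-1)/\Gamma$ and $H(s)=\int_s^\infty\bar G$ for $s\ge0$,*
$$
\sum_{i=1}^k(1+\partial)G_i*K_i=H. \tag{2}
$$

The proof is in Appendix A.1. Offer $0$ will store energy efficiently, and the other offers will cancel fast fluctuations.

Put $\Lambda=\lambda/(k+1)$ and $h=1/\lambda$. Given predictable intensities $c_i(t)\in[0,\Lambda]$, show offer $i$ to a user arriving at time $t$ with probability $c_i(t)/\lambda$, and otherwise show the flat tariff. Define the noise processes $Z$ and $Z_\eta$ by
$$
\begin{aligned}
Q(t)&=\lambda\int_0^t\mathbb E[p_\circ(s)]\,ds-\sum_{i=0}^k(g_i*c_i)(t)+Z(t),\\
\eta(t)&=\lambda\int_0^t\mathbb P(\tau>s)\,ds+\sum_{i=0}^k(\kappa_i*c_i)(t)+Z_\eta(t).
\end{aligned}\tag{3}
$$
For $t\ge U$, the first terms equal $\lambda\mu$ and $\lambda\mathbb E[\tau]$. The operator can compute $Z$ from the power meter and the past intensities.

**Proposition 2.** *Under Assumptions 1–3, the following hold uniformly over all such intensities.*

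1. *If $|I|\le\lambda$, then $\|\sup_I|Z|\|$ and $\|\sup_I|Z_\eta|\|$ are $O(\sqrt{ab})$.*
2. *The oscillation of $Z$ on an interval of length $h$ has norm $O(N)$.*
3. *For every $\theta_0>0$ there is a constant $B$ such that, for all $|\theta|\le\theta_0$ and all finite families of disjoint deterministic intervals,*
$$
\mathbb E\exp\Big(\theta\sum_I\Delta_IZ\Big)\le\exp\Big(B\theta^2\lambda\sum_I|I|\Big).
$$

The proof is in Appendix A.2. Since the bounds hold for all predictable intensities, they apply when the intensities are computed from $Z$.

### 3.2 A Pricing Policy

Fix $\delta$ and the offers of Proposition 1. Implied constants may depend on $\delta$. Set
$$
b'=(1-\delta)b,\qquad \bar W=(1-\delta)^2\beta a,\qquad f=\frac{\delta a}{4(k+1)U}.
$$
The operator maintains a virtual backlog $W$, with $W(0)=0$, by solving
$$
W'+W=Z+J,\qquad J=[W-b']_0^{\bar W}. \tag{4}
$$
Thus $W'=Z-b'$ while $b'\le W\le b'+\bar W$. Offer $0$ is made with intensity
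$$
c_0(t)=\big[f+W(t-1)/\Gamma\big]_0^\Lambda. \tag{5}
$$
For $i\ge1$, the cumulative intensity $C_i(t)=\int_0^tc_i$ follows the target
$$
C_i^*(t)=ft+\big(K_i*(Z+J)\big)(t). \tag{6}
$$
The target is not monotone, so it cannot be followed exactly. We take $C_i$ linear between multiples of $h$, with
$$
C_i((n+1)h)=C_i(nh)+\big[C_i^*(nh)-C_i(nh)\big]_0^{\Lambda h}. \tag{7}
$$
The intensities on $(nh,(n+1)h]$ are determined by the history up to $nh$. The policy is therefore well defined and predictable, and it observes only $Q$.

**Proposition 3.** *Let Assumptions 1–3 hold, and put $e_i=C_i-C_i^*$ for $i\ge1$. Uniformly in $t\ge U+2$,*
$$
[-e_i(t)]_+=o_*(b),\qquad \int_{t-U}^t|e_i(s)|\,ds=o_*(b),
$$
*and $C_i(t)-C_i(t-U)\le2fU$ outside a negligible event.*

The proof is in Appendix A.3. At the scale $b$, the positive part of $e_i$ is controlled only on average. This suffices because the immediate effect of an excess of discounts is to lower the power.

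### 3.3 The Exchange Law

**Theorem 4.** *Let Assumptions 1–3 hold.*

1. *In the PD model, and in the DSL model with arbitrary tariffs,*
$$
\ln\frac1{\varepsilon^*}=(1+o(1))\,\frac{x_{\max}}{\mathbb E[x^2]}\,\frac{ab}{\lambda}.
$$
*The same formula holds if policies may observe only $Q$. It also holds if the operator knows all future users and assigns their admissible stays directly.*

2. *In the DSL model with only linear tariffs,*
$$
\ln\frac1{\varepsilon^*}\le(1+o(1))\,\frac{1}{\mathbb E[x]}\,\frac{ab}{\lambda}.
$$

3. *If $\xi\equiv0$ and the tariffs of Statement 1 may include delayed starts, then*
$$
\ln\frac1{\varepsilon^*}=(1+o(1))\,\frac{2x_{\max}}{\mathbb E[x^2]}\,\frac{ab}{\lambda}.
$$
*The same formula holds under direct control with knowledge of all future users.*

The constant in Statement 2 is strictly smaller than that in Statement 1, because $\mathbb E[x^2]<x_{\max}\mathbb E[x]$.

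**Proof.** Let $\beta$ equal $x_{\max}/2$, $\mu_2/(2\mu)$, and $x_{\max}$ in the three statements, respectively. In each case the stated exponent is $2\beta N/\mu_2$.

*(1) No policy has a larger exponent.* Run a flat-tariff facility on the same arrivals. Let $d_j(t)$ be the energy that user $j$ has received by time $t$ in that facility, minus the energy actually received. Then $d_j\ge0$, and $d_j$ vanishes outside $[t_j,t_j+U]$. The total $D=\sum_jd_j$ satisfies $D'=Q_\circ-Q$.

We claim that, for every interval $I$ of fixed length,
$$
\sum_{t_j\in I}\int d_j\;\le\;\beta\sum_{t_j\in I}(u_j-\tau_j)+o_*(a). \tag{8}
$$
At a constant rate, $\int d_j=x_j(u_j-\tau_j)/2$, which gives (8) for Statement 1. Under direct control, the undelivered energy at age $s\le u_j$ is at most $\min\{x_j,R^{\max}(u_j-s)\}$. Hence $\int d_j\le x_j(u_j-\tau_j)$, which gives (8) for Statement 3. Both bounds hold on every sample path, so they allow knowledge of the future.

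Under a linear tariff, the chosen level minimizes $V^\ell+\alpha_j/R^\ell$. The chosen rate $r_j$ is thus independent of $x_j$ given the past. Moreover,
$$
\int d_j-\beta(u_j-\tau_j)=\Big(\frac1{r_j}-\frac1{R^{\max}}\Big)\Big(\frac{x_j^2}2-\beta x_j\Big),
$$
and the last factor has mean zero for $\beta=\mu_2/(2\mu)$. The sum over $t_j\in I$ is a compensated Poisson integral, which is $o_*(a)$ by (14) in Appendix A.2. This proves (8).

Fix $\delta>0$, and put $T=\beta a/b$ and $S=2U/\delta$. Move the time origin to an arbitrary time after $U$ and consider the window $[0,T+S+U]$. For large $\lambda$, its length is at most $\lambda$ and $T\ge U$. Let
$$
X=\sum_{0<t_j\le T}x_j-\lambda\mu T,\qquad \mathcal B=\{X\ge2(1+\delta)\beta a\}.
$$
The variable $X$ is centered compound Poisson with variance $\lambda\mu_2T$, and $\sqrt{\lambda T}\ll a\ll\lambda T$. Cramér's moderate deviation theorem [10, Ch. VIII] gives
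$$
\ln\mathbb P(\mathcal B)\sim-\frac{(2(1+\delta)\beta a)^2}{2\lambda\mu_2T}=-(1+\delta)^2\,\frac{2\beta N}{\mu_2}. \tag{9}
$$

Suppose that the total time in the window during which a limit is reached is at most $\lambda^{-3}$. Outside a negligible event, at most $\lambda^3$ users visit the window. Those times then contribute $O(1)$ to the integrals of $\eta$ and $Q$.

The difference $\int_0^T(Q_\circ-\lambda\mu)-X$ is a compensated Poisson integral of a bounded function of the arrivals in $[-U,0]\cup[T-U,T]$. It is therefore $o_*(a)$ by (14). By Proposition 2 with all intensities zero, $Q_\circ-\lambda\mu$ and $\eta_\circ-\lambda\mathbb E[\tau]$ are $o_*(a)$ uniformly on the window. Since $D(0)\ge0$ and $bS=o(a)$,
$$
\min_{T\le t\le T+S}D(t)\;\ge\;X-bT-o_*(a).
$$
On $\mathcal B$, the right side is at least $(1+2\delta)\beta a-o_*(a)$. On the other hand, (8) with $I=(T-U,T+S]$ gives
$$
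\frac1S\int_T^{T+S}D\;\le\;\frac\beta S\int_{T-U}^{T+S+U}(\eta-\eta_\circ)+o_*(a)\;\le\;(1+\delta)\beta a+o_*(a).
$$
These two bounds are incompatible outside a negligible event.

Hence, with probability at least $\mathbb P(\mathcal B)/2$, a limit is reached for a total time exceeding $\lambda^{-3}$ in the window. Tiling the time axis by such windows shows that the risk is at least $\lambda^{-4}\mathbb P(\mathcal B)/2$. Now use (9) and $\ln\lambda=o(N)$, and let $\delta\downarrow0$.

*(2) The exponents in Statements 1 and 3 are attained.* Use the policy of Section 3.2 and fix $t\ge U+2$. Put $\underline W(t)=\int_0^te^{-(t-s)}Z(s)\,ds$. Since $0\le J\le\bar W$, equation (4) gives
$$
\underline W\le W\le\underline W+\bar W,\qquad |W-J|\le b+|\underline W|. \tag{10}
$$
By Proposition 2 and Minkowski's inequality, the supremum of $|\underline W|$ on an interval of fixed length has norm $O(\sqrt{ab})$. It is therefore $o_*(a)$. In particular, outside a negligible event, the truncation in (5) is inactive on $[t-U,t]$.

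We first bound the occupancy. By (10) and Proposition 1,
$$
(\kappa_0*c_0)(t)\le\mathbb E[u^{(0)}-\tau]\Big(f+\frac{\bar W+o_*(a)}\Gamma\Big)\le fU+(1-\delta)a+o_*(a).
$$
For $i\ge1$, we have $(\kappa_i*c_i)(t)\le C_i(t)-C_i(t-U)$. By (3) and Proposition 3,
$$
\eta(t)\le\lambda\mathbb E[\tau]+(1-\delta)a+(2k+1)fU+o_*(a)\le\mathcal M-\frac{\delta a}2+o_*(a).
$$
So $\{\eta(t)\ge\mathcal M\}$ is negligible.

We next bound the power. The constant flows $f$ in (5) and (6) contribute $fG_i(t)=0$ to the sum in the first line of (3). When the truncation in (5) is inactive, we therefore have $(g_0*c_0)(t)=(\bar G*W')(t)$. For $i\ge1$, we have $g_i*c_i=\partial g_i*C_i$. Using $Z+J=(1+\partial)W$, identity (2), and $\partial H=\delta_0-\bar G$, we find that at time $t$
$$
\sum_{i=1}^k\partial g_i*C_i^*=\partial^2H*W=W'-\bar G*W'.
$$
Substituting in (3) and using $Z-W'=W-J$ gives
$$
Q(t)=\lambda\mu+W(t)-J(t)-\sum_{i=1}^k\Big(g_i(0)e_i(t)+\int_0^Ug_i'(s)e_i(t-s)\,ds\Big).
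$$
Here $g_i(0)>0$ and $g_i'$ is bounded. Proposition 3 thus yields
$$
Q(t)\le\lambda\mu+W(t)-J(t)+o_*(b).
$$
If $W(t)\le b'+\bar W$, then $W(t)-J(t)\le b'=(1-\delta)b$. Consequently, outside a negligible event, a limit can be reached at time $t$ only if $W(t)>b'+\bar W$.

Suppose that $W(t)>b'+\bar W$. Let $s$ be the last time before $t$ at which $W(s)=b'$, and let $n=\lfloor t-s\rfloor$. On $[s,t]$ we have $W'\le Z-b'$, so
$$
\int_{t-n}^tZ+\int_{t-n-1}^{t-n}|Z|>\bar W+b'n .
$$
By Proposition 2, the probability that the second integral exceeds $\delta(\bar W+b'n)$ for some $n\ge0$ is at most
$$
\sum_{n\ge0}\Big(\frac{O(\sqrt{ab})}{a+bn}\Big)^N\le\Big(1+\frac ab\Big)\Big(O\big(\sqrt{b/a}\big)\Big)^N .
$$
This event is negligible. Outside it, some $n\ge0$ satisfies
$$
\int_{t-n}^tZ>(1-\delta)(\bar W+b'n). \tag{11}
$$

For fixed $n$, the left side of (11) is a compensated Poisson integral over the arrivals in $[t-n-U,t]$. Its integrand is the energy that a user receives during $[t-n,t]$, which lies in $[0,x]$. Take $\theta=2(1-\delta)^3b'/(\lambda\mu_2)$. Since $\theta\to0$, for large $\lambda$ we have
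$$
\lambda\,\mathbb E[e^{\theta x}-1-\theta x]\le\frac{\lambda\mu_2\theta^2}{2(1-\delta)}=(1-\delta)^2\theta b'.
$$
Fact 6 in Appendix A.2 and Markov's inequality bound the probability of (11) by
$$
\exp\big(-(1-\delta)\theta\bar W-\delta(1-\delta)\theta b'n+\theta bU\big).
$$
Summing over $n$ costs a factor $O(1+\lambda/b^2)$, and $\theta b=O(b^2/\lambda)=o(N)$. Hence, uniformly in $t\ge U+2$,
$$
\mathbb P\big(\eta(t)\ge\mathcal M\text{ or }Q(t)\ge\mathcal R\big)\le\exp\Big(-(1-\delta)^7\,\frac{2\beta N}{\mu_2}+o(N)\Big). \tag{12}
$$
Since $\delta$ is arbitrary, the proof is complete. $\square$

The theorem can be read as a sizing rule.

**Corollary 5.** *Consider either model of Statement 1 under Assumptions 1 and 2, with the law of the marks, the rates, and $U$ fixed. Suppose that $\ln(1/\varepsilon)\gg\ln\lambda$ and $\sqrt{\lambda\ln(1/\varepsilon)}\ll a\ll\lambda$. The infimum of the power reserves for which some pricing policy has risk at most $\varepsilon$ is*
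$$
(1+o(1))\,\frac{\mathbb E[x^2]}{x_{\max}}\,\frac{\lambda\ln(1/\varepsilon)}{a}.
$$

**Proof.** Take $b$ equal to $1\pm\delta$ times the leading term. Assumption 3 then holds, and Theorem 4 gives $\ln(1/\varepsilon^*)\sim(1\pm\delta)\ln(1/\varepsilon)$. The optimal risk is nonincreasing in $b$. $\square$

**Remark 1.** Under a fixed tariff, $Q(t)$ is compound Poisson for $t\ge U$. It has mean $\lambda\mu$, jumps at most $R^{\max}$, and variance $\lambda\mathbb E[x^2/u]\ge\lambda\mu_2/U$. Kolmogorov's lower exponential bound [10, Ch. X] then gives a risk of at least $\exp(-O(1+b^2/\lambda))$. Under Assumption 3 this exponent is $o(N)$, so dynamic prices improve its order.

## 4 Numerical Illustration

In the case study of [1], demand is uniform on $[10,100]$ kWh. Then $\mathbb E[x]=55$ kWh and $\mathbb E[x^2]=3700$ kWh$^2$. Theorem 4 gives the following limiting values.

| Instrument | Required $ab/(\lambda\ln(1/\varepsilon))$ |
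|---|---|
| Service levels with dynamic prices per kWh ($\xi\equiv0$) | at least 55 kWh |
| Service levels with dynamic demand-dependent prices ($\xi\equiv0$) | 37 kWh |
| Dynamic deadline prices | 37 kWh |
| Dynamic prices with delayed starts ($\xi\equiv0$) | 18.5 kWh |
| Clairvoyant direct control ($\xi\equiv0$) | 18.5 kWh |

For example, take $a=\lambda^{3/4}$ and $\ln(1/\varepsilon)=(\ln\lambda)^2$. Dynamic deadline prices need a power reserve asymptotic to $37\lambda^{1/4}(\ln\lambda)^2$ kW. A fixed tariff needs a reserve of order at least $\lambda^{1/2}\ln\lambda$. These figures come from the limit theorem, and we make no claim about their accuracy at the rate $\lambda=20$ simulated in [1].

## 5 Conclusion

For a large facility with $b\ll a\ll\lambda$ and $ab\gg\lambda\ln\lambda$, the optimal overload exponent depends on the two reserves only through their product. Its constant depends on the demand distribution and on the contracts that are sold. For users who come only to charge, two service levels with demand-dependent prices attain the same exponent as a continuum of deadlines, and posted prices with delayed starts attain the exponent of clairvoyant direct control.

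We have not determined the constant when $a$ is comparable to $b$ or to $\lambda$. For linear tariffs we have proved only an upper bound on the exponent. The DSL model with metered parking is not covered.

## References

[1] C. Santoyo, G. Nilsson, and S. Coogan. Resource aware pricing for electric vehicle charging. arXiv:2009.10771, 2020.

[2] P. Pandit and S. Coogan. Discount-based pricing and capacity planning for EV charging under stochastic demand. In *American Control Conference*, pages 6273–6278, 2018.

[3] C. Santoyo, G. Nilsson, and S. Coogan. Sensitivity to user mischaracterizations in electric vehicle charging. arXiv:2111.08542, 2021.

[4] I. S. Bayram, A. Tajer, M. Abdallah, and K. Qaraqe. Capacity planning frameworks for electric vehicle charging stations with multi-class customers. arXiv:1502.01524, 2015.

[5] Y. Nakahira, A. Ferragut, and A. Wierman. Generalized exact scheduling: a minimal-variance distributed deadline scheduler. arXiv:2004.12280, 2020.

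[6] S. R. Balseiro, W. Ma, and W. Zhang. Dynamic pricing for reusable resources: the power of two prices. *Operations Research*, doi:10.1287/opre.2023.0475.

[7] J. F. C. Kingman. On queues in heavy traffic. *Journal of the Royal Statistical Society, Series B*, 24:383–392, 1962.

[8] J. Mathias, A. Bušić, and S. Meyn. Demand dispatch with heterogeneous intelligent loads. arXiv:1610.00813, 2016.

[9] F. M. Callier and C. A. Desoer. An algebra of transfer functions for distributed linear time-invariant systems. *IEEE Transactions on Circuits and Systems*, 25:651–662, 1978.

[10] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[11] I. Gelfand, D. Raikov, and G. Shilov. *Commutative Normed Rings*. Chelsea, 1964.

[12] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

Let $\hat A(z)=\int e^{-zt}A(dt)$. The characters of the complexification of $\mathcal A$ are the evaluations of $\hat A$ on $\operatorname{Re}z\ge0$, together with the mass at zero. This has the following standard consequence.

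**Fact (Bézout identity [11, 9]).** *Let $A_1,\dots,A_k\in\mathcal A$. Suppose that some $A_i$ has nonzero mass at zero, and that the $\hat A_i$ have no common zero in $\operatorname{Re}z\ge0$. Then $\sum_iA_i*F_i=\delta_0$ for some $F_1,\dots,F_k\in\mathcal A$.*

For offer $0$, take $\mathcal X=[(1-\delta)x_{\max},x_{\max}]$, which has positive probability. Rebate the delayed start if it is available. The integral of $G_0$ equals $\mathbb E[x(u^{(0)}-\tau)]/2$ at a constant rate, and $\mathbb E[x(u^{(0)}-\tau)]$ with a delayed start. This proves property 1.

All other offers use constant rates and have $\mathbb P(x\in\mathcal X)>0$. For such an offer and $s\ge0$,
$$
g(s)=\mathbb E\Big[\frac x\tau\mathbf 1\{s<\tau\}-\frac xu\mathbf 1\{s<u\}\Big].
$$
Both $\tau$ and $u$ have bounded densities, and the rates are at most $R^{\max}$. Hence $g$ is Lipschitz on $[0,\infty)$. Also $g(0)=\mathbb E[x/\tau-x/u]>0$. This proves property 2.

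The measure $A=(1+\partial)^2G$ therefore belongs to $\mathcal A$ and has mass $g(0)$ at zero. Its transform is $(1+z)^2\hat G(z)$, where $\hat G$ is entire, $\hat G(0)>0$, and
$$
z\hat G(z)=\mathbb E\big[x\big(\varphi(z\tau)-\varphi(zu)\big)\big],\qquad \varphi(w)=\frac{1-e^{-w}}w .
$$

We claim that for each $z\ne0$ some offer has $\hat G(z)\ne0$. Suppose otherwise.

In the PD model, let $\mathcal X$ contain all demands. The average of $u\mapsto\varphi(zu)$ is then the same over every interval $\mathcal U\subset(\tau_{\max},U)$. This is impossible for a nonconstant entire function.

In the DSL model, varying $\mathcal X$ shows that $\varphi(zx/R^L)=\varphi(zx/R^1)$ for almost every demand $x$. Since $x$ has a density, the two entire functions of $x$ coincide. Their derivatives at zero are $-z/(2R^L)$ and $-z/(2R^1)$, which differ. This proves the claim.

Choose any such constant-rate offer as offer $1$. By the Riemann–Lebesgue lemma, $\hat A_1(z)\to g_1(0)>0$ as $|z|\to\infty$ in $\operatorname{Re}z\ge0$. The entire function $\hat A_1$ thus has finitely many zeros in this half-plane, and none is at the origin. For each zero, add an offer whose transform does not vanish there.

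The Bézout identity gives $\sum_iA_i*F_i=\delta_0$. Since $(1+\partial)H=H+\delta_0-\bar G$ belongs to $\mathcal A$, so does $K_i=F_i*(1+\partial)H$. Then
$$
\sum_i(1+\partial)^2G_i*K_i=(1+\partial)H.
$$
Convolving with $e^{-t}\mathbf 1\{t\ge0\}$, the inverse of $1+\partial$, gives (2). $\square$

### A.2 Proof of Proposition 2

Let $\omega_j$ consist of the marks of user $j$ and the randomness drawn for that arrival. Consider a bounded predictable function $\phi(t,\omega)$ that vanishes outside a bounded time interval. Its compensated Poisson integral is
$$
M(\phi)=\sum_j\phi(t_j,\omega_j)-\lambda\int_0^\infty\mathbb E_\omega[\phi(t,\omega)]\,dt .
$$

**Fact 6 (Exponential supermartingale [12]).** *If $\lambda\int\mathbb E_\omega[e^\phi-1-\phi]\,dt\le v$ almost surely for a constant $v$, then $\mathbb E\,e^{M(\phi)}\le e^v$.*

Suppose that $|\phi|=O(1)$ and that $\phi$ vanishes outside a deterministic set of $(dt\times\mathbb P_\omega)$-measure $y$. For bounded $\theta$, Fact 6 gives
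$$
\mathbb E\,e^{\theta M(\phi)}\le\exp\big(O(\theta^2\lambda y)\big). \tag{13}
$$
When $y=O(1)$, apply (13) with $\theta=\pm\sqrt{N/\lambda}$ and use $|M|^N\le(N/|\theta|)^Ne^{|\theta M|}$. This yields
$$
\|M(\phi)\|=O(\sqrt{\lambda N})=O(\sqrt{ab}). \tag{14}
$$

By (3), $Z(t)$ is the compensated integral of the power that a user draws at time $t$. Likewise, $Z_\eta(t)$ is the compensated integral of the indicator that the user is present. So (14) applies to both at each fixed $t$.

For fixed $\omega$, a user has at most $k+2$ possible power profiles. Each has one upward and one downward jump, of size at most $R^{\max}$. The integrand of $\sum_I\Delta_IZ$ is therefore bounded by $2R^{\max}$. It vanishes unless a jump of one of these profiles falls in $\bigcup I$. For fixed $\omega$, the arrival times for which this happens have Lebesgue measure at most $2(k+2)\sum_I|I|$, whatever the policy. Part 3 now follows from (13).

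For the same reason, the number of users with a possible jump in a given interval of length $h$ is Poisson with mean $O(1)$. Its norm is $O(N)$. The terms other than $Z$ and $Z_\eta$ on the right of (3) are $O(\lambda)$-Lipschitz in $t$, because $g_i$ and $\kappa_i$ have bounded variation and $c_i\le\lambda$. They change by $O(1)$ on such an interval. This proves part 2, and the same argument applies to $Z_\eta$.

Finally, cover an interval of length at most $\lambda$ by $O(\lambda^2)$ intervals of length $h$. Combining (14) at their endpoints with the oscillation bounds proves part 1. $\square$

### A.3 Proof of Proposition 3

Fix $i\ge1$ and drop it from the notation. Write
$$
C^*(s)=fs+Y(s)+\tilde Y(s),\qquad Y=K*Z,\quad \tilde Y=K*J.
$$
Let $|K|$ be the total variation norm of $K$, and put $\mathcal T=[t-U-h,t]$. A *grid point* is a nonnegative multiple of $h$. A *grid interval* is an interval $(mh,nh]$ with $0\le m\le n$, possibly empty.

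*Step 1: the slow part.* Outside a negligible event,
$$
|\tilde Y(s)-\tilde Y(s')|\le\tfrac12f(s-s')\qquad\text{for all }s\in\mathcal T,\ 0\le s'\le s. \tag{15}
$$
Indeed, $|\tilde Y|\le|K|\bar W$, so (15) always holds when $s-s'\ge4|K|\bar W/f$. This threshold does not depend on $\lambda$.

For shorter lags, (4) and (10) give $|J'|\le|W'|\le|Z|+b+|\underline W|$ almost everywhere. By Proposition 2 and Minkowski's inequality, the Lipschitz constant of $\tilde Y$ on an interval of fixed length has norm $O(\sqrt{ab})=o(f)$. This proves (15).

*Step 2: reduction to the grid.* Since $C(0)=C^*(0)=0$, induction in (7) gives
$$
\min_{0\le m\le n}\{C^*(mh)+\Lambda(n-m)h\}\;\le\;C((n+1)h)\;\le\;\max_{0\le m\le n}C^*(mh).
$$
Taking maxima over the grid intervals $I$ with right endpoint $nh$, define
$$
\zeta_n^-=\max_I\big(\Delta_IY-\tfrac12\Lambda|I|\big),\qquad \zeta_n^+=\max_I\big(-\Delta_IY-\tfrac12f|I|\big).
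$$
Both are nonnegative.

On a cell of length $h$, the function $C$ changes by at most $1$. By Proposition 2 and Minkowski's inequality, the largest oscillation of $Y$ on a cell meeting $\mathcal T$ has norm $O(N)=o(b)$. For large $\lambda$ we also have $3f\le\Lambda$. Together with (15), these facts give
$$
-\zeta_n^--o_*(b)\;\le\;e(s)\;\le\;\zeta_n^++o_*(b),\qquad n=\lfloor s/h\rfloor, \tag{16}
$$
uniformly in $s\in[t-U,t]$.

By Jensen's inequality, part 3 of Proposition 2 holds for $Y$ in place of $Z$, for $|\theta|\le1$ and some constant $B\ge1$. For $0<w\le\lambda$, put $\theta_w=w/(2B\lambda)$. Then, for disjoint intervals and either sign,
$$
\mathbb E\exp\Big(\theta_w\sum_I\big(\pm\Delta_IY-w|I|\big)\Big)\le\exp\Big(-\tfrac12\theta_ww\sum_I|I|\Big). \tag{17}
$$

*Step 3: falling behind the target.* Take $w=\Lambda/2$, so that $\theta_w$ is a positive constant. Apply (17) and Markov's inequality to each grid interval ending in $\mathcal T$. There are $O(\lambda)$ right endpoints, and the sum over left endpoints is geometric. Hence, for fixed $\nu>0$,
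$$
\mathbb P\Big(\max_{nh\in\mathcal T}\zeta_n^->\nu b\Big)\le\lambda^{O(1)}e^{-\theta_w\nu b}.
$$
Since $b\gg N$, this shows that $\max\zeta_n^-=o_*(b)$.

*Step 4: running ahead of the target.* Now take $w=f/2$, so that $\theta_w$ is a constant multiple of $a/\lambda$. Put
$$
\psi(I)=-\Delta_IY-w|I|,\qquad \rho=\sqrt{b/a}.
$$
Then $\rho\to0$, and $h\le\rho$ for large $\lambda$. By (17), the probability that some grid interval ending in $\mathcal T$ has $|I|\ge\rho$ and $\psi(I)>0$ is at most $\lambda^{O(1)}\exp(-\theta_ww\rho/2)$. This event is negligible, because $\theta_ww\rho$ is a constant multiple of $N/\rho$. Outside it, every $\zeta_n^+$ with $nh\in\mathcal T$ is attained on an interval shorter than $\rho$.

Cover $\mathcal T$ by $n_0=O(1/\rho)$ consecutive half-open blocks of length $\rho$. In each block, select a grid point of $\mathcal T$ that maximizes $\zeta_n^+$, if the block contains one, together with a short interval attaining this value. Intervals selected from blocks of equal parity are disjoint.

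Let $\Psi$ be the maximum of $\sum_I\psi(I)$ over all families of at most $n_0$ disjoint grid intervals in $[t-U-2,t]$. Each block contains at most $2\rho/h$ grid points, so
$$
\max_{nh\in\mathcal T}\zeta_n^+\le\Psi,\qquad h\sum_{nh\in\mathcal T}\zeta_n^+\le4\rho\Psi. \tag{18}
$$
There are at most $\exp(O(\ln\lambda)/\rho)$ such families. By (17) and a union bound,
$$
\mathbb P(\rho\Psi>\nu b)\le\exp\Big(\frac{O(\ln\lambda)-\nu\theta_wb}{\rho}\Big).
$$
Here $\theta_wb$ is a constant multiple of $N$, while $N\gg\ln\lambda$ and $\rho\to0$. Thus $\rho\Psi=o_*(b)$, and also $\Psi=o_*(\sqrt{ab})$.

Steps 3 and 4, inserted in (16), prove the first two assertions of the proposition. They also show that $\sup_{[t-U,t]}|e|=o_*(a)$. Finally, $\|Y(s)\|=O(\sqrt{ab})$ for every $s$, so (15) gives
$$
C(t)-C(t-U)\le\tfrac32fU+o_*(a).
$$
Since $f$ is a fixed multiple of $a$, the right side is at most $2fU$ outside a negligible event. $\square$
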